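\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\title{The Partition of a Deep Network:\\ One Power Diagram at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the input space partition of deep networks (DNs) built from max-affine units. Balestriero, Cosentino, Aazhang and Baraniuk described it as a recursive subdivision, with a separate power diagram inside each cell of each layer. We prove that the whole partition is a \emph{single} power diagram, for every depth and all parameter values, and that one backward pass gives the centroid and radius of a cell. For generic biases we find all choices of centroids and radii that produce the partition. They form a cone whose dimension is determined by the connected components of the units' switching sets. For two-piece units such as the ReLU, with $L$ layers and input dimension $D\ge2$, we show that the mean number of facets of a cell is less than $2(D-2)L+4$, and that this constant is optimal for all $D$ and $L$. In particular, a recently published bound of $2D$ fails on an open set of networks whenever $D\ge3$ and $L\ge2$.
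\end{abstract}

\section{Introduction}

A deep network (DN) with convex, piecewise affine nonlinearities is a composition of \emph{max-affine spline operators} (MASOs) \cite{BB}. It cuts its input space into convex cells and acts affinely on each of them. The shape of these cells and the way they fit together govern the geometry of everything that the network computes.

Balestriero, Cosentino, Aazhang and Baraniuk \cite{BCAB} proved that the partition of one layer is a \emph{power diagram} (PD). Their main theorem \cite[Theorem~5]{BCAB} says that each further layer subdivides each existing cell by a PD that depends on that cell. This hierarchical description is still the one in use \cite{WHBB}. It gives no comparison between centroids in different branches of the hierarchy, and recursive subdivisions of this kind need not be PDs \cite{JR}.

The closest global results concern convex functions attached to a network. A DN is a difference of convex piecewise affine functions \cite{ZNL}. Mont\'ufar, Ren and Zhang \cite{MRZ} use this to build a convex function whose linear regions refine those of the network, and they remark that the two region counts agree generically. Networks with nonnegative weights after the first layer give the maxout polytopes of \cite{BCLS}, and criteria for a ReLU network to be convex appear in \cite{GMSG}. On the combinatorial side, the cells of a hyperplane arrangement in $\R^D$ have at most $2D$ facets on average \cite{FSTT}. Gaines and Bi \cite{GB} state the same bound for almost every fully connected ReLU network, of any depth.

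In this paper we replace the hierarchy by one diagram and determine its structure. Our contributions are as follows.
\begin{enumerate}
\item The partition of every MASO DN is exactly a PD (Section~\ref{sec:one}). There is no sign or genericity assumption, and skip connections are allowed. The centroids and radii have closed forms (Section~\ref{sec:compute}).
\item For DNs in general position, we classify all PD representations of the partition (Section~\ref{sec:all}). The classification shows that the geometric weighting of the layers in our formula cannot be avoided in general.
\item For two-piece units, the supremum of the mean number of facets per cell is exactly $2(D-2)L+4$ (Section~\ref{sec:comb}). This disproves the bound of \cite{GB} and gives its sharp replacement.
\item Every MASO DN classifier is exactly a nearest-centroid rule for the power distance (Section~\ref{sec:boundary}).
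\end{enumerate}
The proofs are collected in the appendix.

\section{Background on Deep Networks and Max-Affine Units}

We number the units $v=1,\dots,N$ so that their layers $\ell(v)\in\{1,\dots,L\}$ are nondecreasing. On input $x\in\R^D$, unit $v$ computes
\begin{equation}\label{eq:net}
z_v(x)=\max_{1\le s\le R_v}h_{v,s}(x),\qquad
h_{v,s}(x)=\langle a_{v,s},x\rangle+\sum_{u}w_{v,s,u}\,z_u(x)+b_{v,s},
\end{equation}
where $w_{v,s,u}=0$ unless $\ell(u)<\ell(v)$. This includes all compositions of MASOs, and thus dense, convolutional, max-pooling and residual layers. The ReLU $\sigma(p)=\max(p,0)$, the leaky ReLU and the absolute value are \emph{two-piece} units: they have $R_v=2$. A final affine output map does not affect the partition and is not counted in $L$.

A \emph{code} $r=(r_1,\dots,r_N)$ selects one piece of each unit. Replacing every maximum in \eqref{eq:net} by the selected piece gives the \emph{frozen} network, whose values $z_v^r$ and $h^r_{v,s}$ are affine functions on all of $\R^D$.

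\begin{defn}
The region of a code is $\omega_r=\{x: z_v(x)=h_{v,r_v}(x)\text{ for all }v\}$. The \textbf{partition} $\Omega$ is the set of regions with nonempty interior, which we call \textbf{cells}. The partition of the first $\ell$ layers is $\Omega^{(\ell)}$, and $\Omega^{(0)}=\{\R^D\}$.
\end{defn}

These are the closed cells of the subdivision in \cite{BCAB}. Induction on $v$ shows that the frozen and true values agree on $\omega_r$, and that
\begin{equation}\label{eq:ineq}
\omega_r=\{x: p^r_{v,s}(x)\ge0\text{ for all $v$ and all }s\ne r_v\},\qquad p^r_{v,s}=h^r_{v,r_v}-h^r_{v,s}.
\end{equation}

\section{Background on Power Diagrams}

\begin{defn}
Given finitely many centroids $\mu_i\in\R^D$ and radii $\rad_i\in\R$, the \textbf{power cell} of $i$ is the set of points $x$ at which $i$ minimizes the power distance $\|x-\mu_i\|^2-\rad_i$. The full-dimensional power cells form a \textbf{PD}.
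\end{defn}

If $\rad_i=\|\mu_i\|^2+2\beta_i$, then
\begin{equation}\label{eq:lift}
\|x-\mu_i\|^2-\rad_i=\|x\|^2-2\big(\langle\mu_i,x\rangle+\beta_i\big).
\end{equation}
So the cells of a PD are the maximal domains on which its convex \emph{lift} $\max_i(\langle\mu_i,x\rangle+\beta_i)$ is affine \cite{Aur}. In particular, two cells meet in a common face, and each facet of a cell is shared with exactly one other cell. We call such a facet a \emph{wall}, and we call the two cells \emph{adjacent}.

\section{Global Power Diagram of a MASO Deep Network}

We first construct one PD representation of $\Omega$, then compute its parameters, and finally describe all the others.

\subsection{From a Subdivision to a Single Diagram}\label{sec:one}

For $c\in\R^N$, put $\Phi=\sum_vc_vz_v$ and $\Phi^r=\sum_vc_vz^r_v$. Backpropagation through the frozen network gives the numbers
\begin{equation}\label{eq:back}
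g_u(r)=c_u+\sum_{v}w_{v,r_v,u}\,g_v(r),\qquad u=N,\dots,1.
\end{equation}
They measure exactly the cost of evaluating the network with the wrong code.

\begin{lemma}\label{lem:identity}
For every code $r$ and every $x\in\R^D$,
\[
\Phi(x)-\Phi^r(x)=\sum_v g_v(r)\,\big(z_v(x)-h_{v,r_v}(x)\big).
\]
\end{lemma}

Each bracket is nonnegative, and all of them vanish exactly on $\omega_r$. It therefore suffices to make every $g_v(r)$ positive. Let
\[
\kappa=\max_u\sum_v\max_s|w_{v,s,u}|.
\]

\begin{thm}\label{thm:one}
Consider any DN \eqref{eq:net}. Let $0<\eps\le1$ satisfy $2\kappa\eps\le1$, and take $c_v=\eps^{\ell(v)}$. Give each code $r$ the parameters
\begin{align}
\mu_r&=\sum_vg_v(r)\,a_{v,r_v}&&\text{(centroid)},\label{eq:mu}\\
\rad_r&=\|\mu_r\|^2+2\sum_vg_v(r)\,b_{v,r_v}&&\text{(radius)}.\label{eq:rad}
\end{align}
Then the power cell of every code $r$ is exactly $\omega_r$. In particular, $\Omega$ is a PD with lift $\Phi$.
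\end{thm}

The minimization runs over all codes, including those whose region is empty. For $L=1$ we may take $\eps=1$. Then every $g_v(r)$ equals $1$, and we recover the one-layer formula of \cite[Theorem~3]{BCAB}.

Rapidly decreasing weights are a classical device. They are used to refine regular subdivisions \cite{DRS}, and to build polytopes for Bott towers \cite{GK} and deformed products \cite{AZ}. Lemma~\ref{lem:identity} has the same algebraic form as the performance difference identity for Markov decision processes \cite{KL}.

\subsection{Computing Centroids and Radii}\label{sec:compute}

A forward pass finds a code of an input. The backward pass \eqref{eq:back} then gives its centroid and radius. The centroid that \cite{BCAB} assigns at layer $\ell$ is $\mu_r^{(1\leftarrow\ell)}=\sum_{\ell(v)=\ell}\nabla z_v^r$. Since $\mu_r=\nabla\Phi^r$, we have
\[
\mu_r=\sum_{\ell=1}^L\eps^{\ell}\,\mu_r^{(1\leftarrow\ell)}.
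\]

\noindent\textbf{Example 1:}
Let $z_1=\sigma(x)$ and $z_2=\sigma(1-z_1)$. The cells are $(-\infty,0]$, $[0,1]$ and $[1,\infty)$. Their second-layer centroids are $0,-1,0$, and the unweighted sums over both layers are $0,0,1$. Neither list can represent $\Omega$, because the centroids of a PD on the line increase strictly. Theorem~\ref{thm:one} with $\eps=1/2$ gives $0,1/4,1/2$.

\subsection{The Cone of All Representations}\label{sec:all}

A \emph{PD representation} of $\Omega$ assigns a centroid and a radius to each cell so that each cell is its own power cell. By \eqref{eq:lift}, we may identify a representation with its lift. The lift belongs to the vector space $\cS$ of continuous functions that are affine on each cell.

\begin{defn}
A DN is in \textbf{general position} if, for every code $r$ and every $x\in\omega_r$, those functions $p^r_{v,s}$ in \eqref{eq:ineq} that vanish at $x$ have linearly independent gradients.
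\end{defn}

This is a max-affine version of the transversality conditions of \cite{GL,Mas}. As in those works, it holds almost surely.

\begin{lemma}\label{lem:generic}
For any fixed weights, almost every choice of biases gives a DN in general position. This remains true for units $\max(p,\eta p)$, $\eta\ne1$, with one free bias in each pre-activation $p$.
\end{lemma}

The \emph{switching set} $T_v$ consists of the inputs at which the maximum of unit $v$ is attained by at least two pieces. We call its connected components the \emph{sheets} of $v$.

\begin{thm}\label{thm:all}
Let the DN be in general position, and let $n_v$ be the number of sheets of unit $v$.
\begin{enumerate}
\item[(a)] The PD representations of $\Omega$ form a nonempty open polyhedral cone in $\cS$, and
\[
\dim\cS=D+1+\sum_vn_v.
\]
A basis of $\cS$ consists of $1,x_1,\dots,x_D$ and one function $\Psi_\Sigma$ for each sheet $\Sigma$, given by \eqref{eq:sheet}.
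\item[(b)] If every $n_v$ equals $1$, the representations are exactly the functions $\alpha+\sum_vc_vz_v$, where $\alpha$ is affine and $c$ satisfies $g_v(r)>0$ whenever $\omega_r$ meets $T_v$.
\end{enumerate}
\end{thm}

\noindent\textbf{Example 2:}
Let $D=L\ge2$, $z_1=|x_1|$ and $z_\ell=|x_\ell+\kappa z_{\ell-1}|$ with $\kappa>0$. The frozen pre-activations form a triangular system, so this DN is in general position. Each $T_\ell$ is the graph of a continuous function, so it is connected, and it meets every region at the origin. Here $g_\ell(r)=c_\ell+\sum_{j>\ell}\pm\kappa^{j-\ell}c_j$, and all choices of signs occur. By Theorem~\ref{thm:all}(b), the representations correspond exactly to
\[
c_\ell>\sum_{j>\ell}\kappa^{j-\ell}|c_j|,\qquad \ell=1,\dots,L.
\]
For $\kappa=1$, \emph{every} representation thus has $c_1>2^{L-2}c_L>0$. Moreover, $c_\ell=\eps^\ell$ works at all depths only if $2\kappa\eps\le1$. So the constant $2$ in Theorem~\ref{thm:one} is optimal.

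\section{Combinatorial Geometry of the Diagram}\label{sec:comb}

A general PD in $\R^3$ can have arbitrarily many pairwise adjacent cells. The PDs of networks with two-piece units are much sparser, and depth alone controls their sparsity in a given dimension.

\begin{thm}\label{thm:degree}
Let $D\ge2$ and $L\ge1$.
\begin{enumerate}
\item[(a)] In any $L$-layer DN \eqref{eq:net} with two-piece units, every set of $n\ge1$ cells contains fewer than $((D-2)L+2)\,n$ adjacent pairs. In particular, the mean number of facets of a cell is less than
\[
2(D-2)L+4.
\]
\item[(b)] For every $\delta>0$, there are a fully connected ReLU architecture with $L$ hidden layers and no skip connections, and a nonempty open set of its parameters, on which this mean exceeds $2(D-2)L+4-\delta$.
\end{enumerate}
\end{thm}

Part (a) holds for all widths and all parameter values. For $L=1$ it is the bound $2D$ of \cite{FSTT}. Each further layer raises the supremum by exactly $2(D-2)$.

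The smallest case above $2D$ is easy to picture. Let $D=3$ and $L=2$. The first layer cuts a large box into unit cubes and folds them onto one cube. The second layer slices that cube by many nearby parallel planes, each of which meets all six faces. Almost all cells are then hexagonal prisms, so the mean number of facets approaches $8$.

Because part (b) holds on an open set, it contradicts the almost-everywhere bound $2D$ of \cite[Theorem~3.4]{GB} for all $D\ge3$ and $L\ge2$. The induction outlined there applies the $(D-1)$-dimensional bound to the complex on a switching set. In the example above, that complex is a surface made mostly of hexagons, and the planar bound of $4$ does not hold for it.

\section{Geometry of the Decision Boundary}\label{sec:boundary}

Consider a classifier whose logits are affine in $x$ and the unit outputs. Append one more unit whose pieces are the logits. The last entry of a code is then a class label. Theorem~\ref{thm:one}, applied to the extended network, gives the following.

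\begin{cor}
Class $j$ has a maximal logit at $x$ if and only if a code with label $j$ minimizes $\|x-\mu_r\|^2-\rad_r$. The decision boundary is the set of points where codes with two different labels both attain the minimum. The part on which $r$ and $r'$ do so satisfies
\[
2\langle\mu_r-\mu_{r'},x\rangle=(\|\mu_r\|^2-\rad_r)-(\|\mu_{r'}\|^2-\rad_{r'}).
\]
\end{cor}

\section{Conclusions}

The partition of a MASO DN is one power diagram at every depth. Depth appears in the scales of its centroids and in the density of its adjacency graph, and we have given sharp statements about both. Two questions remain open here: the dimension of the cone of representations outside general position, and the analogue of Theorem~\ref{thm:degree} for units with more than two pieces.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:identity} and Theorem~\ref{thm:one}: A Single Power Diagram}

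Fix $r$. Let $A$ have rows $a_{v,r_v}$, let $b=(b_{v,r_v})_v$, and let $W=(w_{v,r_v,u})_{v,u}$. The matrix $W$ is strictly lower triangular, and \eqref{eq:back} says that $g^\top=c^\top(I-W)^{-1}$. Put $d_v=z_v(x)-h_{v,r_v}(x)$. Then
\[
z=Ax+Wz+b+d,\qquad z^r=Ax+Wz^r+b.
\]
Hence $\Phi^r(x)=g^\top(Ax+b)$ and $\Phi(x)-\Phi^r(x)=g^\top d$. This proves Lemma~\ref{lem:identity}.

Now take $c_v=\eps^{\ell(v)}$. We show by downward induction that $0<g_u<2c_u$. If all $w_{v,r_v,u}$ vanish, then $g_u=c_u$. Otherwise
\[
|g_u-c_u|<\sum_v|w_{v,r_v,u}|\,2\eps^{\ell(v)}\le2\kappa\,\eps^{\ell(u)+1}\le c_u.
\]
Since $d\ge0$, we get $\Phi\ge\Phi^r$ everywhere, with equality exactly on $\omega_r$. Every point lies in some region, so $\Phi=\max_r\Phi^r$. By \eqref{eq:lift}, \eqref{eq:mu} and \eqref{eq:rad}, the power distance from $x$ to code $r$ is $\|x\|^2-2\Phi^r(x)$. Thus $r$ minimizes it exactly when $x\in\omega_r$. \qed

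\subsection{Proof of Lemma~\ref{lem:generic}: General Position}

Fix $r$ and a set $J$ of pairs $(v,s)$, $s\ne r_v$, for which the gradients of the $p^r_{v,s}$ are dependent. These gradients do not involve the biases. The functions have a common zero only if their vector of constant terms lies in a fixed proper subspace of $\R^J$.

That vector depends linearly on the biases. In both bias models, each $p^r_{v,s}$ has a bias that changes its constant term and otherwise affects only functions of later units. The linear map is therefore onto, and the bad biases lie in a proper subspace. There are finitely many choices of $(r,J)$. \qed

\subsection{Proof of Theorem~\ref{thm:all}: All Representations}

\paragraph{Walls.}
Let $I_v(x)$ be the set of maximizing pieces of unit $v$ at $x$. Then $x\in\omega_r$ exactly when $r\in\prod_vI_v(x)$. By general position, a small move from $x$ can keep any chosen subset of the vanishing $p^r_{v,s}$ at zero and make the others positive. This has three consequences.
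\begin{itemize}
\item Every nonempty region is a cell. Its interior consists of its points without ties, so each cell has a unique code.
\item A nonempty intersection $\omega_r\cap\omega_{r'}$ is a wall exactly when the codes differ at a single unit $v$. We then call it a $v$-wall. No other tie occurs in its relative interior.
\item $T_v$ is the union of the $v$-walls. So it has finitely many sheets, and they are closed.
\end{itemize}
For $\Psi\in\cS$, write $\Psi^r$ for the affine function that agrees with $\Psi$ on the cell $\omega_r$. Let $F=\omega_r\cap\omega_{r'}$ be a $v$-wall. The function $z_v^r-z_v^{r'}=p^r_{v,r'_v}$ vanishes on $F$ and is positive inside $\omega_r$. So there is a unique number $\lambda_F(\Psi)$ with
\[
\Psi^r-\Psi^{r'}=\lambda_F(\Psi)\,(z_v^r-z_v^{r'}).
\]
It is linear in $\Psi$, symmetric in $r,r'$, and determined by $\Psi$ near any relative interior point of $F$.

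\paragraph{Step 1: $\Psi\in\cS$ is a representation if and only if all $\lambda_F(\Psi)>0$.}
This is the usual wall-crossing criterion; see \cite{DRS,BGH}. For a representation, $\Psi^r>\Psi^{r'}$ inside $\omega_r$, so the condition is necessary.

Conversely, suppose that it holds. Along a generic line, the slope of $\Psi$ increases strictly at each wall. By continuity $\Psi$ is convex, so $\Psi=\max_r\Psi^r$. The convex set $\{\Psi=\Psi^r\}$ contains $\omega_r$. If it were larger, it would contain a generic segment leaving $\omega_r$ through a wall $F$, which forces $\lambda_F(\Psi)=0$.

The representations therefore form an open polyhedral cone in $\cS$. It is nonempty by Theorem~\ref{thm:one}.

\paragraph{Step 2: one coefficient per sheet.}
Suppose that $\lambda_F(\Psi)=0$ on all $u$-walls with $u>v$. We claim that $\lambda_F(\Psi)$ is constant over the $v$-walls of each sheet of $v$. A sheet is a connected finite union of closed walls, so it suffices to compare the $v$-walls through one point $x$. They correspond to the pairs of codes in $\prod_uI_u(x)$ that differ only at $v$. Any two such pairs are linked by moves of the following two kinds.

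First, let $r,r',r''$ be distinct and differ only at $v$. The functions $p=z_v^r-z_v^{r'}$ and $q=z_v^r-z_v^{r''}$ are linearly independent. Let $\lambda_1,\lambda_2,\lambda_3$ be the coefficients of the pairs $(r,r')$, $(r,r'')$ and $(r',r'')$. Then
\[
\lambda_3(q-p)=\Psi^{r'}-\Psi^{r''}=\lambda_2q-\lambda_1p,
\]
so the three coefficients agree.

Second, let $r,r'$ differ only at $v$. Obtain $t,t'$ from them by changing the entry of a unit $u\ne v$ to another element of $I_u(x)$, the same in both. Let $\lambda,\lambda'$ be the coefficients of $(r,r')$ and $(t,t')$, and put $q=z_v^r-z_v^{r'}$.

If $u>v$, this change alters neither the pieces of $\Psi$ nor those of $z_v$, so $\lambda=\lambda'$. If $u<v$, then $z_u^r-z_u^t$ and $z_u^{r'}-z_u^{t'}$ are the same function $p$. Hence every $\Theta\in\cS$ satisfies
\[
\Theta^r-\Theta^{r'}\equiv\Theta^t-\Theta^{t'}\pmod{\R p}.
\]
Applying this to $\Psi$ and to $z_v$ gives $\lambda q\equiv\lambda'q$. Since $p$ and $q$ are independent, $\lambda=\lambda'$.

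\paragraph{Step 3: one function per sheet.}
Fix a sheet $\Sigma$ of $v$. The open sets
\[
O_1=\R^D\setminus\Sigma,\qquad O_2=\R^D\setminus(T_v\setminus\Sigma)
\]
cover $\R^D$, and $O_1\cap O_2=\R^D\setminus T_v$. On this intersection, let $e(x)\in\R^{R_v}$ be the standard basis vector of the unique maximizing piece of $v$. It is locally constant.

Since $H^1(\R^D;\R)=0$, the Mayer--Vietoris sequence shows that $e=e_1+e_2$, where $e_i$ is locally constant on $O_i$. With $h_v=(h_{v,s})_s$, define
\begin{equation}\label{eq:sheet}
\Psi_\Sigma=\langle e_1,h_v\rangle\ \text{ on }O_1,\qquad
\Psi_\Sigma=z_v-\langle e_2,h_v\rangle\ \text{ on }O_2.
\end{equation}
The two expressions agree on the overlap, where $z_v=\langle e,h_v\rangle$. So $\Psi_\Sigma$ is continuous. The interior of each cell is a connected subset of $O_1$, so $\Psi_\Sigma\in\cS$.

Each $h_{v,s}$ has coefficient $0$ on all $u$-walls with $u\ge v$, and $z_v$ has coefficient $1$ on all $v$-walls. The $v$-walls in $\Sigma$ lie in $O_2$, so $\Psi_\Sigma$ has coefficient $1$ on them. The other $v$-walls, and the relative interiors of the $u$-walls with $u>v$, lie in $O_1$. So $\Psi_\Sigma$ has coefficient $0$ on those.

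\paragraph{Step 4: the basis.}
Take $\Psi\in\cS$. For $v=N,\dots,1$ in turn, Steps 2 and 3 let us subtract a unique combination of the sheet functions of $v$ so that all coefficients on $v$-walls vanish. This leaves the walls of later units unaffected. The remainder has the same affine piece on any two adjacent cells, so it is affine. The expansion thus exists and is unique, which proves (a).

If $T_v$ is a single sheet, then $z_v$ has the properties obtained in Step 3 and can serve as its sheet function. Let $F=\omega_r\cap\omega_{r'}$ be a $v$-wall. Evaluating Lemma~\ref{lem:identity} on $\omega_{r'}$ gives $\Phi^{r'}-\Phi^r=g_v(r)(z_v^{r'}-z_v^r)$, that is, $\lambda_F(\Phi)=g_v(r)$. A region has a $v$-wall exactly when it meets $T_v$. Part (b) now follows from Step 1. \qed

\subsection{Proof of Theorem~\ref{thm:degree}(a): Upper Bound on Adjacencies}

We use the order-shattered sets of \cite{ARS}, together with the edge count behind the one-inclusion graph bound of \cite{HLW}. For $U\subseteq\{0,1\}^n$, let $U_0,U_1\subseteq\{0,1\}^{n-1}$ be its two slices along the last coordinate. Define a family of subsets of $\{1,\dots,n\}$ by
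\[
\cD(U)=\cD(U_0\cup U_1)\ \cup\ \{S\cup\{n\}:S\in\cD(U_0\cap U_1)\}.
\]
For $n=0$, put $\cD(U)=\{\emptyset\}$ if $U$ is nonempty, and $\cD(U)=\emptyset$ otherwise.

\begin{lemma}\label{lem:shift}
The family $\cD(U)$ has the following properties.
\begin{enumerate}
\item[(i)] $|\cD(U)|=|U|$, and $U'\subseteq U$ implies $\cD(U')\subseteq\cD(U)$.
\item[(ii)] For each $S\in\cD(U)$, the projection of $U$ to $\{0,1\}^S$ is onto.
\item[(iii)] The number $e(U)$ of pairs in $U$ at Hamming distance one is at most $\sum_{S\in\cD(U)}|S|$.
\item[(iv)] Suppose that on $U$, coordinate $j$ is a function of the earlier coordinates, possibly a constant one. Then setting it to zero does not change $\cD(U)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $n$. Parts (i) and (ii) follow directly from the recursion. Part (iii) follows from
\[
e(U)=e(U_0)+e(U_1)+|U_0\cap U_1|\le e(U_0\cup U_1)+e(U_0\cap U_1)+|U_0\cap U_1|.
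\]
For (iv) with $j=n$, the union of the slices is unchanged, and their intersection is empty both before and after. For $j<n$, the hypothesis passes to $U_0\cup U_1$. Setting coordinate $j$ to zero is injective on that set, so it commutes with the union and intersection of the slices.
\end{proof}

Put $\rho_\ell=(D-2)\ell+2$. We prove by induction that every nonempty $\cU\subseteq\Omega^{(\ell)}$ contains fewer than $\rho_\ell|\cU|$ adjacent pairs. The case $\ell=0$ is trivial. Let $\ell\ge1$, and call the cells and walls of $\Omega^{(\ell-1)}$ \emph{old}. By Theorem~\ref{thm:one}, both partitions are PDs.

For the $i$th unit $v$ of layer $\ell$, put $p_i=h_{v,1}-h_{v,2}$. These functions are continuous, and affine on each old cell. The \emph{pattern} of a point $x$ is the binary vector $(\mathbf 1[p_i(x)>0])_i$. It is constant on the interior of each new cell, and distinct new cells in one old cell have distinct patterns. For an old cell $C$, let $U_C$ be the set of patterns of the members of $\cU$ contained in $C$.

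\paragraph{Pairs inside an old cell.}
Two adjacent cells in $C$ differ exactly in those coordinates $i$ for which $p_i|_C$ defines the hyperplane between them. Coordinates that define the same hyperplane are equal or complementary on $U_C$. Keep the first coordinate of each such class and set the others to zero. Distinct patterns remain distinct, and adjacent cells are now at Hamming distance one. By (iii) and (iv), the number of adjacent pairs of $\cU$ inside $C$ is at most $\sum_{S\in\cD(U_C)}|S|$.

\paragraph{Pairs across an old wall.}
Let $K$ be an old cell or wall. Call a relative interior point of $K$ \emph{ordinary} if the only $p_i$ that vanish there are those that vanish on all of $K$.

Let $F=C\cap C'$ be an old wall. For each adjacent pair $\omega\subseteq C$, $\omega'\subseteq C'$ in $\cU$, choose an ordinary point of $F$ in $\omega\cap\omega'$. Let $U_F$ be the set of patterns of the chosen points.

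If $p_i$ vanishes on all of $F$, then its sign is constant on the interior of $C$, so coordinate $i$ is constant on $U_C$. In every other coordinate, the chosen point has the same pattern as $\omega$. Its pattern thus determines $\omega$, and likewise $\omega'$. So $|U_F|$ is the number of pairs across $F$. Also, $U_F$ arises from a subset of $U_C$ by setting constant coordinates to zero, and the same holds for $C'$. By (i) and (iv),
\begin{equation}\label{eq:incl}
\cD(U_F)\subseteq\cD(U_C)\cap\cD(U_{C'}).
\end{equation}

\paragraph{Regrouping.}
For each index set $S$, put
\[
V_S=\{C:S\in\cD(U_C)\},\qquad E_S=\{F:S\in\cD(U_F)\}.
\]
By \eqref{eq:incl}, $(V_S,E_S)$ is a subgraph of the old adjacency graph. By (i), $|\cU|=\sum_S|V_S|$, and the number of adjacent pairs in $\cU$ is at most
\begin{equation}\label{eq:sum}
\sum_S\big(|S|\,|V_S|+|E_S|\big).
\end{equation}

Suppose that $\emptyset\ne S\in\cD(U_K)$ for an old cell or wall $K$, and write $p_S=(p_i)_{i\in S}$. The patterns in $U_K$ come from ordinary points. By (ii), no $p_i$ with $i\in S$ vanishes on all of $K$, and the convex set $p_S(\operatorname{relint}K)$ meets every open orthant of $\R^S$. A closed half-space with $0$ on its boundary misses some open orthant. Hence $0$ is an interior point of $p_S(\operatorname{relint}K)$. In other words, $p_S|_K$ has rank $|S|$ and has a zero in the relative interior of $K$.

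Only sets with $|S|\le D$ therefore contribute to \eqref{eq:sum}, and there are three cases.
\begin{itemize}
\item If $|S|=D$, then $E_S$ is empty, because walls have dimension $D-1$. The term equals $D|V_S|$.
\item If $|S|=D-1$ and $C\in V_S$, the zeros of $p_S$ in $C$ lie on a line through the interior of $C$. This line has at most two points on $\partial C$. Each facet of $C$ in $E_S$ contains one of them in its relative interior. So $(V_S,E_S)$ has maximum degree at most two, and $|E_S|\le|V_S|$. The term is at most $D|V_S|$.
\item If $|S|\le D-2$, the induction hypothesis bounds the term by $(D-2+\rho_{\ell-1})|V_S|=\rho_\ell|V_S|$. The bound is strict for $S=\emptyset$, since $V_\emptyset$ is nonempty.
\end{itemize}
As $D\le\rho_\ell$, the sum \eqref{eq:sum} is less than $\rho_\ell|\cU|$. This completes the induction. Finally, each wall is a facet of exactly two cells, so the mean number of facets is less than $2\rho_L$. \qed

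\subsection{Proof of Theorem~\ref{thm:degree}(b): Sharpness}

If $L=1$ or $D=2$, the target value is $2D$. Take $n$ hyperplanes in general position as the first layer. Give all later units negative weights and biases, so that they never switch. These conditions are open. There are $\sum_{i\le D}\binom ni$ cells and $n\sum_{i\le D-1}\binom{n-1}i$ walls, so the mean tends to $2D$ as $n\to\infty$.

Now let $D\ge3$ and $L\ge2$. Put $k=D-2$ and $q=kL+2$, so that $q\ge D+1$. For each large integer $m$, we construct an open set of networks with $m^q+O(m^{q-1})$ cells, of which $m^q$ have at least $2q$ facets. Implied constants in cell counts depend only on $D$ and $L$. The construction combines the folding of \cite{MPCB} with deformed products in the spirit of \cite{AZ,JZ}.

\paragraph{The network.}
A \emph{ladder} on a quantity $\xi$ consists of the units $\sigma(\xi-i)$, $i=0,\dots,m$. The next layer can read its \emph{output}
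\[
\tau(\xi)=\sigma(\xi)+2\sum_{i=1}^{m-1}(-1)^i\sigma(\xi-i)+(-1)^m\sigma(\xi-m)\in[0,1].
\]
On $[i,i+1]$, for $0\le i<m$, this equals $\xi-i$ if $i$ is even and $i+1-\xi$ if $i$ is odd.

Choose unit vectors $\theta_j^\ell\in\R^2$ for $1\le j\le k$ and $1\le\ell<L$, parallel neither to each other nor to a coordinate axis. Put
\[
\phi_j^\ell(y)=\tfrac12+\big\langle\theta_j^\ell,\ y-(\tfrac12,\tfrac12)\big\rangle.
\]
Let $M$ be a large number, to be chosen after $m$.

Layer $1$ has a ladder on each $x_j$. We name the outputs $(y,t^1)\in[0,1]^2\times[0,1]^k$. This layer also has $2D$ \emph{guards} $\sigma(-x_j-1)$ and $\sigma(x_j-m-1)$. Their sum $\gamma(x)$ vanishes on $[-1,m+1]^D$.

Layer $\ell\ge2$ has a ladder on each of
\[
\xi_j^\ell=M\big(t_j^{\ell-1}-\phi_j^{\ell-1}(y)\big),\qquad j=1,\dots,k,
\]
with output $t_j^\ell$. It also has two \emph{carriers} $\sigma(y_1+1)$ and $\sigma(y_2+1)$, from which the next layer reads $y$ by subtracting $1$. In layer $2$ only, we additionally subtract $\gamma(x)$ from every pre-activation. This is a fully connected ReLU network with $D+k(L-1)=q$ ladders.

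\paragraph{Cells with many facets.}
Call a code \emph{good} if all guards are off, all carriers are on, and in each ladder exactly the units $0,\dots,i$ are on, for some $0\le i<m$ depending on the ladder. There are $m^q$ good codes.

Freeze the network at a good code. In each ladder, the inequalities \eqref{eq:ineq} of units $i$ and $i+1$ say that the frozen output lies in $[0,1]$. This gives $2q$ \emph{main} inequalities,
\begin{equation}\label{eq:main}
0\le y_1,y_2\le1,\qquad 0\le t_j^\ell\le1\quad(1\le j\le k,\ 1\le\ell\le L).
\end{equation}
They imply all the other inequalities of the code with slack at least $1$. In the frozen network,
\[
t_j^{\ell-1}=\phi_j^{\ell-1}(y)+\xi_j^\ell/M,\qquad\text{where }\xi_j^\ell=i+t_j^\ell\ \text{ or }\ \xi_j^\ell=i+1-t_j^\ell.
\]
So $(y,t^L)$ is an affine coordinate system on $\R^D$. In these coordinates, $t_j^\ell$ converges coefficientwise to $\phi_j^\ell(y)$ as $M\to\infty$, for each $\ell<L$.

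In the limit of \eqref{eq:main}, the constraints on $y$ are distinct half-planes tangent to the disc with center $(\frac12,\frac12)$ and radius $\frac12$. The other constraints say that $t^L\in[0,1]^k$. The limit is thus the product of a polygon and a cube, and its $2q$ inequalities define distinct facets. It therefore has the following property.
\begin{quote}
$(*)$ Some point satisfies all inequalities strictly. For each main inequality, some point violates it and satisfies all the others strictly.
\end{quote}
Property $(*)$ is open in the coefficients. Fix $M$ so large that it holds for \eqref{eq:main} for every good code. Taking the violating points close to the corresponding facets shows that it also holds for the full system \eqref{eq:ineq}.

The coefficients of that system depend continuously on the network parameters. So $(*)$ survives every sufficiently small perturbation of all weights and biases, including the weights that are zero. After such a perturbation, the good codes still give $m^q$ distinct cells, each with at least $2q$ facets.

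\paragraph{The other cells.}
Assign to each point the code in which the units with positive pre-activation are on. The regions of these codes cover $\R^D$, so their number bounds the number of cells.

Before perturbation, every pre-activation in layer $2$ is at most a constant minus $\|x\|_1$. Indeed, the first-layer ladder outputs are bounded and $\gamma(x)\ge\|x\|_1-D(m+1)$. A small enough perturbation changes these pre-activations by at most $\frac12(1+\|x\|_1)$. Hence there is a fixed ball $B$ outside which layer $2$ is entirely off, for all such perturbations. Outside $B$ the later layers receive constant inputs, so the code is determined by the $O(m)$ hyperplanes of layer $1$. This gives $O(m^D)$ codes.

On $B$, a small enough perturbation changes every pre-activation by less than $1/2$. Consecutive pre-activations of a ladder originally differ by $1$, so they remain in order. Each ladder thus has at most $m+2$ states. We call two of them extreme: all off and all on.

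If no first-layer ladder is extreme at $x\in B$, then $x\in(-\frac12,m+\frac12)^D$. At such a point the guards are off and the carriers are on. So every code on $B$ without an extreme ladder is good. There are at most $2D+2L$ guards and carriers, so the number of remaining codes on $B$ is at most
\[
2^{2D+2L}\big((m+2)^q-m^q\big)=O(m^{q-1}).
\]

Since $D\le q-1$, throughout an open set of parameters the mean number of facets is at least
\[
\frac{2q\,m^q}{m^q+O(m^{q-1})}.
\]
This tends to $2q=2(D-2)L+4$ as $m\to\infty$. \qed

\end{document}
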